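# WHEN DO SCALING LAWS SURVIVE ONLINE FIRING? SHARP UNEVENNESS BOUNDS FOR DEEP UNIT-GAIN SPIKING NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A converted spiking network can accumulate each neuron's input before firing (ATF), or it can charge and fire online (OCF). A recent theorem gives a sufficient condition for an ATF scaling law to survive under OCF. It rests on an upper bound for the gap between the two regimes at a single neuron. We determine the worst-case mean-square gap for whole networks. The networks are feed-forward, use uniformly spaced multi-threshold neurons with nearest-level firing, and have Lipschitz gain at most one per neuron. Each analog input is a mean lying at least a margin $\varepsilon$ inside the firing range $R$, plus conditionally $\sigma$-sub-Gaussian noise with arbitrary dependence between neurons. For $0\le\varepsilon\le R/2$ and unrestricted width, we find the worst case up to universal constants, as an explicit function of the horizon $T\ge2$, the threshold number, the depth $D$, and $R,\sigma,\varepsilon$. For fixed $R,\sigma,\varepsilon$ and $T\ge D$, its order is $(D/T)^2$ when $\varepsilon>0$ and $D/T$ when $\varepsilon=0$, at every size $N\ge D$. Given the ATF law, this yields a worst-case scaling condition that is necessary and sufficient up to a constant. For one neuron, the earlier bound improves by the factor $e^{-\varepsilon^2/2\sigma^2}$.

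## 1 INTRODUCTION

Scaling laws predict the loss of a language model from its size and its training data (Kaplan et al., 2020), and they have been extended to reduced precision (Kumar et al., 2025). Anonymous (2026) asks whether such laws carry over to spiking models, and argues that the answer depends on how the neurons are run.

**Accumulate-then-fire (ATF).** A neuron sees its total input over $T$ steps and then quantizes it. For $N$ multi-threshold (MTH) neurons with $m$ thresholds of each sign, that paper postulates the representation law

$$E_{\rm rep}=C_{\rm M}N^{\beta}(mT)^{-\alpha},\qquad 0<\alpha<2,\quad\beta>0.\tag{1}$$

**Online charge-and-fire (OCF).** A neuron fires while its input is still arriving, and releases at most $R$ per step. The mean-square difference between the two decoded outputs is the unevenness error. For one neuron whose input has constant mean $\mu$ and conditionally $\sigma$-sub-Gaussian noise, the bound in that paper is

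$$E_{\rm uneven}\le K_{\rm M}\Big(\frac{\sigma^4}{\varepsilon^2}+\frac{R^2}{m^2}\Big)T^{-2},\qquad \varepsilon=R-|\mu|>0.\tag{2}$$

Its main theorem compares (2) with (1) to obtain a sufficient condition for $E_{\rm uneven}\le\eta E_{\rm rep}$.

An upper bound cannot show when scaling fails. Moreover, (2) gives both regimes the same input, whereas in a network a neuron receives different inputs in the two regimes. Its online input is made of upstream spikes, which need not follow the noise model. We therefore impose the noise model only on the *analog* network and follow the discrepancy through all layers.

For feed-forward MTH networks with nearest-level firing and gain at most one, our contributions are:

- **A two-sided unevenness law** (Theorem 3.1). The upper bound holds at every depth and width and for $0\le\varepsilon\le R$. For $\varepsilon\le R/2$ and unrestricted width, it is attained up to a universal constant.
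- **A sharp criterion for exact agreement** (Theorem 3.3). For $\varepsilon\le R/2$ and $N\ge2D$, we find the order of the worst-case probability that the two regimes differ at some neuron.
- **A necessary and sufficient scaling condition** (Corollary 4.1). Assume (1), fix $R$, $\sigma$ and $0<\varepsilon\le R/2$, and let $T\ge D$. The law is preserved for all such networks exactly when $T^{2-\alpha}\gtrsim D^2m^\alpha/(\eta C_{\rm M}N^\beta)$, up to a constant.

## 2 RELATED WORK

**ANN-to-SNN conversion.** Unevenness error was identified by Bu et al. (2022) and studied through residual membrane potentials by Hao et al. (2023). Chen et al. (2026) analyze those residuals under a Gaussian approximation. Huang et al. (2024) convert transformers using multi-threshold neurons. Moser & Lunglmayr (2023) treat integrate-and-fire neurons with unbounded spike amplitudes as quantizers of the cumulative input, and propagate the error through feed-forward networks. We use that viewpoint, with bounded amplitudes. The closest work is Anonymous (2026). From it we take the two regimes, the uniformly spaced neuron, the noise model, and the idea of bounding backlog by a reflected walk.

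**Spiking versus queueing.** In a chain of neurons with moderate inputs, backlog obeys the last-passage recursion of queues in series. For independent weights, the $\sqrt{DT}$ scale of this recursion goes back to Glynn & Whitt (1991). Fidler (2006) uses moment generating functions to obtain delay bounds linear in the number $D$ of independent servers, and the first case of our Lemma A.2 is that method. Without independence, delays for exponentially bounded traffic can have order $D\log D$ (Burchard et al., 2011). Here a common filtration replaces independence. A change of measure then keeps the estimate sharp as the margin vanishes, for arbitrary acyclic graphs with signed weights.

## 3 TWO REGIMES FOR DEEP SPIKING NETWORKS

### 3.1 NETWORKS AND CONVERSION ERROR

Fix $R,\sigma>0$, a margin $0\le\varepsilon\le R$, and integers $m,D\ge1$ and $T\ge2$. The letters $c,C$ denote positive universal constants that may change from line to line. Unless stated otherwise, $\asymp$ hides only such constants. We write $a\wedge b=\min(a,b)$ and read $\sigma^2/0$ as $\infty$.

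Let $\theta=R/m$, let $[z]=\theta\lfloor z/\theta+1/2\rfloor$, and let $\Pi_a$ be clipping to the interval from $-a$ to $a$. The firing rule is $Q_m(z)=\Pi_R[z]$. Anonymous (2026) leaves the rounding convention open; we use the nearest level throughout.

A *network* is a finite directed acyclic graph of neurons with a distinguished output $o$. The level $\ell(i)$ is the largest number of neurons on a path ending at $i$, and the depth is the largest level. Fix a filtration $(\mathcal F_t)$. The total input to neuron $i$ up to time $t\ge1$ is an $\mathcal F_t$-measurable random function $F_{i,t}$ of the cumulative outputs of its parents. We assume *unit gain*:

$$|F_{i,t}(x)-F_{i,t}(y)|\le\sum_jw_{ij}|x_j-y_j|,\qquad \sum_jw_{ij}\le1,\tag{H1}$$

where the $w_{ij}\ge0$ are deterministic and $j$ ranges over the parents of $i$. Subject to this gain bound, the model covers signed synapses, skip connections and external currents. It also covers nonlinear modules $F_{i,t}(x)=tf(x/t)$, as in the expectation compensation of Huang et al. (2024).

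The analog, ATF and OCF networks are defined by

$$S_{i,t}=F_{i,t}(S_t),\qquad X_i^*=\Pi_{RT}[F_{i,T}(X^*)],$$

$$X_{i,t}=X_{i,t-1}+Q_m\big(F_{i,t}(X_t)-X_{i,t-1}\big),$$

with $S_{i,0}=X_{i,0}=0$. The argument of $Q_m$ is the membrane potential before firing. Outputs are decoded by dividing by $T$, so

$$\Delta_i=X_i^*-X_{i,T},\qquad E_{\rm uneven}=T^{-2}\,\mathbb E\Delta_o^2 .$$

### 3.2 TEMPORAL INPUTS

We assume that the analog increments $I_{i,t}=S_{i,t}-S_{i,t-1}$ satisfy

$$I_{i,t}=\mu_{i,t}+\xi_{i,t},\qquad|\mu_{i,t}|\le R-\varepsilon,\qquad \mathbb E[e^{\lambda\xi_{i,t}}\mid\mathcal F_{t-1}]\le e^{\lambda^2\sigma^2/2}\quad(\lambda\in\mathbb R),\tag{H2}$$

where $\mu_{i,t}$ is $\mathcal F_{t-1}$-measurable. In particular, $\xi_{i,t}$ has conditional mean zero and conditional variance at most $\sigma^2$. No independence is assumed. One neuron with constant mean and $\varepsilon>0$ is the setting of (2).

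For $D\le N\le\infty$, let $\mathfrak N(N)$ be the class of networks satisfying (H1) and (H2) with depth at most $D$ and at most $N$ neurons. Put

$$\mathcal E(N)=\sup_{\mathfrak N(N)}E_{\rm uneven}.$$

### 3.3 ONLINE CHARGE-AND-FIRE: A TWO-SIDED LAW

**Depth enters through an effective depth.** Define

$$p=e^{-\varepsilon^2/2\sigma^2},\qquad d=Dp,\qquad U=\sqrt{\varepsilon^2+2\sigma^2\log(1+d/T)}-\varepsilon .$$

Here $p$ measures how often the noise can exceed the margin, and $d$ measures how many layers can be overloaded in one step. Upstream rounding reduces the margin, which leads to

$$\varepsilon_*=(\varepsilon-(D-1)\theta)_+,\qquad q=e^{-\varepsilon_*^2/2\sigma^2}.$$

Finally, set

$$A_*=\Big(1+\frac1d\Big)T^2U^2,\qquad\Phi(\chi)=\min\Big\{R^2,\ \Big(A_*+\chi\,\frac{D^2R^2}{m^2}\Big)T^{-2}\Big\}.$$

**Theorem 3.1 (Sharp unevenness under OCF).** *Let $D\le N\le\infty$.*

*(a) For $0\le\varepsilon\le R$, we have $\mathcal E(N)\le C\,\Phi(1\wedge Nq)$.*

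*(b) For $\varepsilon\le R/2$, we have $\mathcal E(N)\ge c\,\Phi(1\wedge d)$.*

*(c) For $\varepsilon\le R/2$, we have $\mathcal E(N)\ge c\,\Phi(1)$ if $D\ge4m$, and also if $D\ge2$ and $N=\infty$.*

*Consequently, for $\varepsilon\le R/2$,*

$$\boxed{\ \mathcal E(\infty)\asymp\Phi(p)\ \text{ if }D=1,\qquad \mathcal E(\infty)\asymp\Phi(1)\ \text{ if }D\ge2.\ }$$

*The same orders hold at every finite $N\ge D$ if $D=1$, $d\ge1$, or $D\ge4m$.*

For $D=1$, the consequence uses $q=p$ and $\mathcal E(N)=\mathcal E(1)$.

**Remark 3.2.** Since $\sqrt{\varepsilon^2+x}-\varepsilon\le\min\{x/2\varepsilon,\sqrt x\}$,

$$TU\le\min\{\sigma^2d/\varepsilon,\ \sigma\sqrt{2dT}\}.\tag{3}$$

For one neuron, part (a) therefore gives

$$E_{\rm uneven}\le C\,e^{-\varepsilon^2/2\sigma^2}\Big(\frac{\sigma^4}{\varepsilon^2}+\frac{R^2}{m^2}\Big)T^{-2}.$$

This recovers (2), and hence the earlier scaling condition, with an additional exponential factor. Part (a) also remains informative at $\varepsilon=0$, where (2) diverges.

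**Exact agreement requires thresholds in proportion to depth.** The next bound does not depend on $T$.

**Theorem 3.3 (Exact agreement).** *Let $D\le N<\infty$. Every network in $\mathfrak N(N)$ satisfies*

$$\mathbb P(\Delta_i\neq0\text{ for some }i)\le C\,(1\wedge Nq).$$

*If $\varepsilon\le R/2$ and $N\ge2D$, then some network in $\mathfrak N(N)$ has this probability at least $c\,(1\wedge Nq)$.*

Thus all neurons agree with probability at least $1-\gamma$ once

$$\frac{(D-1)R}{m}+\sigma\sqrt{2\log(CN/\gamma)}\le\varepsilon .$$

Under the hypotheses of the lower bound, and for $\gamma<c$, the same inequality with $c$ in place of $C$ is necessary for this guarantee.

The upper bounds are proved in Appendix A and the lower bounds in Appendix B.

## 4 CONSEQUENCES FOR SCALING

### 4.1 THE SCALING CONDITION

Following Anonymous (2026), take (1) as given and write $E_{\rm OCF}=E_{\rm rep}+E_{\rm uneven}$. Call the law *$\eta$-preserved* if $E_{\rm OCF}\le(1+\eta)E_{\rm rep}$ throughout $\mathfrak N(N)$. This means $\mathcal E(N)\le\eta E_{\rm rep}$.

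**Corollary 4.1 (Necessary and sufficient condition).** *Fix $R$, $\sigma$ and $0\le\varepsilon\le R/2$. Let $k=2$ if $\varepsilon>0$ and $k=1$ if $\varepsilon=0$. For all $m\ge1$, $D\le N<\infty$ and $T\ge\max(2,D)$,*

$$c'(D/T)^k\le\mathcal E(N)\le C'(D/T)^k,$$

*where $c',C'>0$ depend only on $R,\sigma,\varepsilon$. Hence the law is $\eta$-preserved if*

$$T^{k-\alpha}\ge C'\,\frac{D^km^\alpha}{\eta\,C_{\rm M}N^\beta},$$

*and only if the same inequality holds with $c'$.*

*Proof.* Let constants depend on $R,\sigma,\varepsilon$. Since $d/T\le1$, we have $\log(1+d/T)\asymp D/T$, and so $U^2\asymp(D/T)^k$. Also $1+1/d\asymp1$, and the threshold term is at most $R^2(D/T)^2$. Thus $\Phi(\chi)\asymp(D/T)^k$ for every $\chi\in[0,1]$. Apply Theorem 3.1(a,b) and substitute (1). ∎

The earlier condition is hardest to meet for the smallest model in a family. Once propagation is included, the worst-case condition is hardest to meet for the model maximizing $D^k/N^\beta$, which can be the largest one.

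### 4.2 INDEPENDENT NOISE

The general lower bounds use time-dependent means and specially chosen noise. In the following range, constant means and independent coin flips already attain the depth law.

**Proposition 4.2.** *Suppose that $5\varepsilon\le\sigma\le R$, $m\ge CR/\sigma$ and $C\le D\le T$. Consider a chain of $D$ neurons with unit weights and external currents, whose analog increments are $R-\varepsilon\pm\sigma$ with independent fair signs. Then*

$$E_{\rm uneven}\asymp\min\Big\{\frac{\sigma^2D}{T},\ \frac{\sigma^4D^2}{\varepsilon^2T^2}\Big\}.$$

The proof is in Appendix B.4.

## 5 CONCLUSION

For unit-gain MTH networks with fixed $R,\sigma$, fixed $\varepsilon\le R/2$ and $T\ge D$, worst-case unevenness is governed by $D/T$. Exact agreement between the regimes is governed by $D/m$ and $\sigma\sqrt{\log N}$, measured against the margin.

These results concern mean-square activation error, as does (2). They do not determine the cross-entropy of a particular language model, and the representation law (1) remains a hypothesis. The lower bounds require $\varepsilon\le R/2$. At finite $N$, when $2\le D<4m$ and $d<1$, the coefficient of the threshold term is only bracketed between $d$ and $1\wedge Nq$. For gains above one, Remark A.4 gives an upper bound that we do not claim is sharp.

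## A UPPER BOUNDS

### A.1 A BACKLOG ENVELOPE

Let $M_{i,t}=\sum_{s\le t}\xi_{i,s}$. Define, by induction on the level,

$$\bar G_{i,t}=\sum_jw_{ij}G_{j,t},\qquad G_{i,t}=\max_{0\le s\le t}\big\{\bar G_{i,s}+|M_{i,t}-M_{i,s}|-\varepsilon(t-s)\big\}.$$

Then $G_{i,t}\ge\bar G_{i,t}\ge0$.

**Lemma A.1.** *On every sample path,*

$$|X_{i,t}-S_{i,t}|\le G_{i,t}+\ell(i)\theta/2,\qquad|X_i^*-S_{i,T}|\le G_{i,T}+\ell(i)\theta/2 .$$

*Proof.* We induct on the level. Fix $i$, put $f_t=F_{i,t}(X_t)$ and $f_0=0$, and drop the index $i$. By (H1) and the induction hypothesis,

$$|f_s-S_s|\le\bar G_s+(\ell-1)\theta/2.\tag{4}$$

Since $X_{t-1}\in\theta\mathbb Z$, the update is $X_t=\operatorname{med}(X_{t-1}-R,\ [f_t],\ X_{t-1}+R)$, where med denotes the median. Let $s\le t$ be the last time with $X_s\ge[f_s]$; time $0$ qualifies. The neuron emits $R$ at each of the times $s+1,\dots,t$, so

$$X_t\ge[f_s]+R(t-s).\tag{5}$$

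Together with (4) and (H2), this gives

$$S_t-X_t\le\bar G_s+\ell\theta/2+M_t-M_s-\varepsilon(t-s)\le G_t+\ell\theta/2 .$$

The other sign is symmetric.

For ATF, use $|\Pi_{RT}(z)-S_T|\le\max\{|z-S_T|,\ |S_T|-RT\}$ with $z=[F_{i,T}(X^*)]$. The first term is at most $\bar G_T+\ell\theta/2$ by induction. The second is at most $|M_T|-\varepsilon T\le G_T$. ∎

### A.2 EXPONENTIAL MOMENTS

When the margin is small, a union bound over $s$ loses an unbounded factor at every layer. The next lemma avoids this loss by using the fact that the incoming envelope cannot drift down quickly.

**Lemma A.2.** *Let $\lambda>0$ and $r=e^{-\lambda^2\sigma^2/2}$. Let $M$ be a martingale with conditionally $\sigma$-sub-Gaussian increments $\xi_t$. Let $Y$ be adapted and bounded below, and suppose that at all times up to $T$,*

$$\mathbb Ee^{\lambda Y_t}\le\Gamma,\qquad Y_t-Y_{t-1}\ge\zeta_t-\lambda\sigma^2,$$

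*where the $\zeta_t$ are martingale differences of conditional variance at most $\sigma^2$. Then for $t\le T$,*

$$Z_t=\max_{0\le s\le t}\{Y_s+|M_t-M_s|-\lambda\sigma^2(t-s)\}$$

*satisfies $\mathbb Ee^{\lambda Z_t}\le(1+Cr)\Gamma$.*

*Proof.* Suppose first that $\lambda\sigma\ge1$. Bound the maximum by a sum, counting both signs when $s<t$. This gives $\mathbb Ee^{\lambda Z_t}\le\Gamma(1+2\sum_{n\ge1}r^n)$, which suffices because $r\le e^{-1/2}$.

Now suppose that $\lambda\sigma<1$. Then $r>e^{-1/2}$, so it is enough to prove the bound $C\Gamma$. Put $b=\lfloor(\lambda\sigma)^{-2}\rfloor$, so that $1/2\le b\lambda^2\sigma^2\le1$. We claim that whenever $0\le t_1-t_0\le b$,

$$\mathbb E\max_{t_0\le s\le t_1}e^{\lambda(Y_s+M_{t_1}-M_s)}\le C\Gamma.\tag{6}$$

Let $\kappa_s=\mathbb E[e^{\lambda\xi_s}\mid\mathcal F_{s-1}]$, so that $1\le\kappa_s\le e^{\lambda^2\sigma^2/2}$. Let $\tilde{\mathbb P}$ be the probability measure with density $\rho=\prod_{s=t_0+1}^{t_1}e^{\lambda\xi_s}/\kappa_s$. For $t_0<s\le t_1$, Cauchy–Schwarz gives

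$$\begin{aligned}\big|\tilde{\mathbb E}[\zeta_s-\xi_s\mid\mathcal F_{s-1}]\big|&=\big|\mathbb E[(\zeta_s-\xi_s)(e^{\lambda\xi_s}/\kappa_s-1)\mid\mathcal F_{s-1}]\big|\\&\le2\sigma\sqrt{e^{2\lambda^2\sigma^2}-1}\le6\lambda\sigma^2 .\end{aligned}$$

Hence

$$V_s=Y_s-(M_s-M_{t_0})+7\lambda\sigma^2(s-t_0)$$

is a $\tilde{\mathbb P}$-submartingale for $t_0\le s\le t_1$. The density on $\mathcal F_s$ is at most $e^{\lambda(M_s-M_{t_0})}$, so $\tilde{\mathbb E}e^{\lambda V_s}\le e^7\Gamma$. Doob's $L^2$ inequality, applied to $e^{\lambda V_s/2}$, gives $\tilde{\mathbb E}\max_se^{\lambda V_s}\le4e^7\Gamma$. Since $e^{\lambda(M_{t_1}-M_{t_0})}\le\sqrt e\,\rho$, the claim (6) follows. It also holds with $-M$ in place of $M$.

Cover $\{0,\dots,t\}$ by blocks of length at most $b$ with right endpoints $t-kb$, $k\ge0$. Condition at the right endpoint and apply (6). For each sign, block $k$ contributes at most $C\Gamma r^{kb}\le C\Gamma e^{-k/4}$ to $\mathbb Ee^{\lambda Z_t}$. Summing over $k$ finishes the proof. ∎

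**Proposition A.3.** *Let $\lambda=(\varepsilon+U)/\sigma^2$ and $\Lambda=T\log(1+d/T)$. For every neuron $i$ and every $t\le T$,*

$$\mathbb Ee^{\lambda G_{i,t}}\le e^{C\Lambda},\qquad\mathbb EG_{i,t}^2\le CA_*.$$

*Proof.* Let $s$ be the first maximizer in the definition of $G_{j,t-1}$. Let $\varsigma_{j,t}\in\{\pm1\}$ be the sign of $M_{j,t-1}-M_{j,s}$, taken to be $+1$ at zero. This sign is $\mathcal F_{t-1}$-measurable. Using the same $s$ at time $t$ gives

$$G_{j,t}-G_{j,t-1}\ge\varsigma_{j,t}\xi_{j,t}-\varepsilon .$$

Thus $Y_t=\bar G_{i,t}-Ut$ satisfies the increment condition of Lemma A.2, with $\zeta_t=\sum_jw_{ij}\varsigma_{j,t}\xi_{j,t}$. The corresponding $Z_t$, with $M=M_i$, is $G_{i,t}-Ut$. By convexity,

$$e^{\lambda Y_t}\le\sum_jw_{ij}e^{\lambda(G_{j,t}-Ut)}+1-\sum_jw_{ij}.$$

Induction on the level now gives $\mathbb Ee^{\lambda(G_{i,t}-Ut)}\le(1+Cr)^{\ell(i)}$.

The definition of $U$ gives $r=p/(1+d/T)$ and $\Lambda=T(2\varepsilon U+U^2)/2\sigma^2$. Therefore

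$$Dr=\frac d{1+d/T}\le\Lambda\le\lambda UT\le2\Lambda,$$

which proves the first assertion.

If $Z\ge0$ and $\mathbb Ee^Z\le e^a$, then $\mathbb EZ^2\le C(a+a^2)$. For $a\le1$ this follows from $Z^2\le2(e^Z-1)$, and for $a>1$ from $\mathbb P(Z>a+x)\le e^{-x}$. Hence

$$\mathbb EG_{i,t}^2\le C(\Lambda+\Lambda^2)/\lambda^2\le C(1+1/\Lambda)T^2U^2 .$$

Finally, $1/\Lambda\le1/d+1/T\le1/d+1$. ∎

### A.3 PROOFS OF THE UPPER BOUNDS

**Upper bound in Theorem 3.3.** We may assume $Nq<1$. Then $\varepsilon_*>0$ and $\Lambda\le d\le Nq<1$.

Define the unclipped network by $\tilde X_i=[\tilde f_i]$ and $\tilde f_i=F_{i,T}(\tilde X)$. By (H1) and induction, $|\tilde f_i-S_{i,T}|\le(D-1)\theta/2$. If some $\Delta_i$ is nonzero, then $X^*\ne\tilde X$ or $X_T\ne\tilde X$. In either case, take a neuron $i$ of least level at which the two vectors differ.

In the first case $|\tilde f_i|>RT$, so

$$|M_{i,T}|>\varepsilon T-(D-1)\theta/2\ge\varepsilon_*T.$$

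For a given $i$, this inequality has probability at most $2q^T\le2q$.

In the second case, in the notation of Lemma A.1, $f_T=\tilde f_i$ and $X_T\ne[f_T]$. Suppose that $X_T<[f_T]$. Then (5) holds at $t=T$ with some $s<T$. Rounding is monotone and $R\in\theta\mathbb Z$, so $f_T>f_s+R(T-s)$. By (4),

$$0<(D-1)\theta+\bar G_s+M_T-M_s-\varepsilon(T-s)\le G_{T-1}+\xi_T-\varepsilon_* .$$

Apply the exponential Markov inequality with parameter $\varepsilon_*/\sigma^2\le\lambda$. For a given $i$, the right side is positive with probability at most $q\,\mathbb Ee^{\lambda G_{T-1}}\le Cq$. The case $X_T>[f_T]$ is symmetric. A union bound over $i$ completes the proof. ∎

**Theorem 3.1(a).** Lemma A.1 gives

$$|\Delta_o|\le2G_{o,T}+D\theta\,\mathbf 1_{\{\Delta_o\ne0\}}.$$

Also $|\Delta_o|\le2RT$. Apply Proposition A.3 and the probability bound just proved. For $N=\infty$, bound the indicator by one. ∎

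**Remark A.4 (Larger gains).** Lemma A.1 and Proposition A.3 hold, with the same proofs, if neuron $i$ has its own range $R_i\le R$, spacing $R_i/m$, and margin at least $\varepsilon$. For arbitrary Lipschitz weights $w_{ij}\ge0$, put $g_i=\max\{1,\sum_jw_{ij}g_j\}$ and $g=\max_ig_i$. Dividing the signals of neuron $i$ by $g_i$ restores (H1) and leaves a margin of at least $\varepsilon/g$. Hence $E_{\rm uneven}\le Cg^2\Phi(1)$, with $\Phi$ evaluated at margin $\varepsilon/g$.

## B LOWER BOUNDS

Throughout this appendix $\varepsilon\le R/2$, so (H2) allows every mean of absolute value at most $R/2$.

### B.1 CHAINS AND BURSTS

Given adapted processes $S_{l,t}$ for $1\le l\le D$, starting from zero, the associated *chain* is

$$F_{l,t}(x)=x_{l-1}+S_{l,t}-S_{l-1,t},\qquad x_0=S_{0,t}=0 .$$

It satisfies (H1), its analog trajectory is $S$, and its output is neuron $D$. In each construction, the filtration reveals a random choice at the step where it is used.

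We use the Kearns–Saul inequality (Kearns & Saul, 1998; proved in Berend & Kontorovich, 2013, Theorem 4). If $B$ is Bernoulli with parameter $0<\pi<1/2$, then for all real $t$,

$$\mathbb Ee^{t(B-\pi)}\le\exp\Big(\frac{(1-2\pi)t^2}{4\log((1-\pi)/\pi)}\Big).$$

For $x\ge0$, call $x(B-\pi)/(1-\pi)$ an *$x$-burst of probability $\pi$*, and say that it *occurs* when $B=1$. It then equals $x$; otherwise it lies between $-x$ and $0$. Since $1-2\pi\le(1-\pi)^2$, the burst is $\sigma$-sub-Gaussian whenever

$$\pi\le\tfrac12e^{-x^2/2\sigma^2}.\tag{7}$$

### B.2 THE THRESHOLD TERM

Let $\phi_l=\theta/2$ for odd $l$ and $\phi_l=0$ for even $l$. For $a\in\theta\mathbb Z$ and real $y$,

$$[a+\phi_l-\phi_{l-1}+y]=a+2\phi_l+\theta\lfloor y/\theta\rfloor,\qquad\sum_{j\le l}2\phi_j=\lceil l/2\rceil\theta.\tag{8}$$

**Long chains.** Let $D\ge4m$. Take $S_{l,t}=0$ for $t<T$ and $S_{l,T}=\phi_l$. By (8), $X_D^*=\min\{RT,\lceil D/2\rceil\theta\}\ge2R$, whereas $X_{D,T}\le R$. Thus

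$$\Delta_D\ge\tfrac14\min\{RT,D\theta\}.\tag{9}$$

**Short chains.** Let $D\le2m$, and let $\delta>0$ be sufficiently small. Given $z_0=0$ and $0\le z_l\le R$, take

$$S_{l,t}=0\quad(t\le T-2),\qquad S_{l,T-1}=\phi_l-l\delta,\qquad S_{l,T}=\phi_l+z_l .$$

By (8), $X_{l,T-1}=-\lfloor l/2\rfloor\theta\ge-R$ and $X_l^*=X_{l,T-1}+\nu_l$, where

$$\nu_l=l\theta+\theta\sum_{j\le l}\Big\lfloor\frac{z_j-z_{j-1}}\theta\Big\rfloor,\qquad z_l\le\nu_l\le z_l+l\theta .$$

ATF does not clip, because these values satisfy $-R\le X_l^*\le2R$. The last online step gives $\Delta_l=\operatorname{med}(\nu_l-R,\Delta_{l-1},\nu_l+R)$, with $\Delta_0=0$. Since every $\nu_l\ge0$,

$$\Delta_D\ge\min\{R,\nu_J-R\}\qquad\text{for every }1\le J\le D.\tag{10}$$

Now take $z_l=R-\varepsilon-D\delta+\xi_l$, where the $\xi_l$ are $(\varepsilon+D\delta)$-bursts of probability $\pi=\min\{1/D,p/4\}$ that occur on disjoint events. For small $\delta$, condition (7) holds and $0\le z_l\le R$. The mean of $I_{l,T}$ is $R-\varepsilon-(D-l)\delta$, so (H2) holds.

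If the burst occurs at $J$, then $z_J=R$ and the other $z_l$ with $l\ge1$ are all equal. Hence $\nu_J-R\ge(J-1)\theta$ if $J\ge2$, and $\nu_J-R=\theta$ if $J=1$. By (10), $\Delta_D\ge J\theta/2$. Therefore

$$\mathbb E\Delta_D^2\ge\frac{\pi\theta^2}4\sum_{J\le D}J^2\ge c\,(1\wedge d)D^2\theta^2 .$$

For $2m<D<4m$, use the chain of length $2m$, which changes only the constant. Together with (9), this shows for all $D$ and all $N\ge D$ that

$$T^2\mathcal E(N)\ge c\min\{R^2T^2,\ (1\wedge d)D^2\theta^2\}.\tag{11}$$

**Lower bound in Theorem 3.3.** We may assume $D\le2m$, since $q=1$ at every depth of at least $2m$. Use a short chain with $z_l=0$ for $l<D$, and replace its last neuron by $N-D+1\ge N/2$ parallel copies. For each copy take $z_D=R-\varepsilon-D\delta+\xi$, using independent $(\varepsilon_*+D\delta)$-bursts $\xi$ of probability $q/4$. For small $\delta$, (H2) holds and $0\le z_D\le R$.

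When a burst occurs, $z_D=R-\varepsilon+\varepsilon_*\ge R-(D-1)\theta$. That copy has $\nu_D\ge R+\theta$, so its discrepancy is nonzero by (10). Some burst occurs with probability at least $1-(1-q/4)^{N/2}\ge c\,(1\wedge Nq)$. ∎

**Wide networks.** Let $2\le D<4m$ and $K=\min\{\lfloor D/2\rfloor,m\}\ge D/4$. We build $K$ stages, each consisting of $n$ parallel neurons followed by a hub. External currents vanish before time $T$. Let $J$ be uniform on $\{1,\dots,n\}$, and put $x_k=R+\lceil k/2\rceil\theta$. At time $T$, the inputs in stage $k$ are as follows.

- Parallel neuron $j$ receives the output of the previous hub (zero if $k=1$), plus $x_k(\mathbf 1_{\{j=J\}}-1/n)$.
- The hub receives the average of the $n$ parallel outputs, plus $\phi_k-\phi_{k-1}-x_k/n$.

Condition (H1) holds. The analog value of hub $k$ is the constant $\phi_k-\sum_{j\le k}x_j/n$. The noise at a parallel neuron is a burst of size at most $2R$ and probability $1/n$. So for large $n$, (H2) holds by (7), and also $x_k/n<\theta/2$. The rounded input of parallel neuron $j$ is then the previous hub's output plus $x_k\mathbf 1_{\{j=J\}}$.

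We claim that hub $k$ outputs $\lceil k/2\rceil\theta$ under ATF and $-\lfloor k/2\rfloor\theta$ under OCF. Assume this for $k-1$. Under ATF, neuron $J$ outputs $R+k\theta\le2R$ without clipping, and (8) applies at the hub with $y=0$. Under OCF, the rounded input $R+\theta$ of neuron $J$ is clipped to $R$, and (8) applies with $y=-\theta/n$. No other clipping occurs, and the claim follows.

The last hub has discrepancy $K\theta\ge D\theta/4$. Together with (9), this gives

$$T^2\mathcal E(N)\ge c\min\{R^2T^2,D^2\theta^2\}\tag{12}$$

under either hypothesis of Theorem 3.1(c).

### B.3 THE BACKLOG TERM

**Removing the rounding.** In a chain, replace $[\,\cdot\,]$ by the identity in both regimes, and call the resulting output discrepancy $\Delta^\circ$. The median is 1-Lipschitz in the maximum norm. By induction on $l$ and $t$, the replacement changes the cumulative output of neuron $l$ by at most $l\theta/2$ in either regime. Hence

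$$|\Delta_D-\Delta^\circ|\le D\theta.\tag{13}$$

Let $e_{l,t}$ be $S_{l,t}$ minus the unrounded online output, with $e_{0,t}=e_{l,0}=0$. Then

$$e_{l,t}=\operatorname{med}\big(e_{l,t-1}+I_{l,t}-R,\ \ e_{l-1,t},\ \ e_{l,t-1}+I_{l,t}+R\big).\tag{14}$$

The corresponding ATF errors satisfy $e_l^*\le\max\{e_{l-1}^*,S_{l,T}-RT\}$. Therefore

$$\Delta^\circ\ge e_{D,T}-\max_l(S_{l,T}-RT)_+.\tag{15}$$

If $-\varepsilon\le I_{l,t}\le2R-\varepsilon$ for all $l,t$, then (14) reduces to

$$e_{l,t}=\max\{e_{l-1,t},\ e_{l,t-1}+I_{l,t}-R\}.\tag{16}$$

To see this, induct on $t$ and then on $l$. The errors at time $t-1$ are nonnegative and nondecreasing in $l$. Thus $e_{l-1,t}\le e_{l,t-1}+R-\varepsilon$, which is at most the third entry of (14).

**Lemma B.1.** *There are a chain satisfying (H2) and a number $y>0$ such that*

$$\mathbb P(\Delta^\circ\ge y)\ge\tfrac14(1\wedge d),\qquad(1\wedge d)\,y^2\ge c\min\{R^2T^2,A_*\}.$$

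*Proof.* In each construction, $I_{l,t}=0$ until the last $\tau\le T/2$ steps. During those *active* steps, $I_{l,t}=R-\varepsilon+\xi_{l,t}$. We will always have $S_{l,T}\le2R\tau\le RT$, so $\Delta^\circ\ge e_{D,T}$ by (15). Put $c_0=1/200$.

*A relay of bursts.* Given $0<u\le R/2$, let $K=\lceil2e^{(\varepsilon+u)^2/2\sigma^2}\rceil$, and suppose that $\tau K\le D$. At the $k$-th active step, give the $k$-th group of $K$ consecutive neurons $(\varepsilon+u)$-bursts of probability $1/K$, exactly one of which occurs. The choices at different steps are independent, and all other noise is zero. Then (7) holds and $|\xi_{l,t}|\le R$. By (16), $e_{D,T}\ge\tau u$.

*Case 1: $d\ge3T$.* Take $u=\min\{U,R\}/2$ and $\tau=\lfloor T/2\rfloor$. By convexity,

$$(\varepsilon+u)^2\le\tfrac12\varepsilon^2+\tfrac12(\varepsilon+U)^2=\varepsilon^2+\sigma^2\log(1+d/T).$$

Thus $K\le3p^{-1}\sqrt{1+d/T}\le2D/T$, and the relay fits. Take $y=\tau u$ and use $A_*\le2T^2U^2$.

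*Case 2: $d<3T$ and $\varepsilon>c_0\sigma$.* Take $u=c_0^2\sigma^2/\varepsilon\le\min\{\varepsilon,c_0\sigma\}$. Then $K\le4/p$. By (3), $A_*\le(d+d^2)\sigma^4/\varepsilon^2$.

If $d\ge6$, the relay fits with $\tau=\lfloor d/6\rfloor$, and $y=\tau u$ works. If $d<6$, take $\tau=1$ and truncate the group to $\min\{K,D\}$ neurons. A burst occurs with probability $\min\{1,D/K\}\ge(1\wedge d)/4$, and $y=u$ works.

*Case 3: $d<3T$ and $\varepsilon\le c_0\sigma$.* Here $D<4T$ and $d\ge1/2$. Set

$$v=\min\big\{R,\ \max(2\varepsilon,\ c_0\sigma\sqrt{D/T})\big\},\qquad b=\min\big\{\lfloor(2c_0\sigma/v)^2\rfloor,\ \lfloor T/2\rfloor\big\},$$

$$n=\min\big\{\max(1,\lfloor D/2\rfloor),\ \lfloor T/(2b)\rfloor\big\},\qquad a=vb,\qquad\tau=nb .$$

Then $2\varepsilon\le v\le\min\{R,2c_0\sigma\}$, so $b,n\ge1$ and $a\le2c_0\sigma\sqrt b$. Also $nb\ge c\min\{T,D\sigma^2/v^2\}$. By (3),

$$na\ge c\min\{RT,\ \sigma^2D/\varepsilon,\ \sigma\sqrt{DT}\}\ge c\min\{RT,\sqrt{A_*}\}.\tag{17}$$

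We construct a martingale $W\le a$ that starts at zero and has increments bounded by $\sigma$. With probability at least $3/4$ it *succeeds*, meaning that it equals $a$ from time $\lceil b/2\rceil$ onward.

- If $7a\le\sigma$, make one step, to $a$ with probability $7/8$ and to $-7a$ otherwise, and then stop.
- If $7a>\sigma$, put $j=\lceil a/\sigma\rceil\le8a/\sigma$. Run a simple random walk with step $a/j$, absorbed at $a$ and $-7a$. It ends at $a$ with probability $7/8$. Its mean absorption time is $7j^2\le1792c_0^2b\le b/16$, so absorption takes longer than $b/2$ with probability at most $1/8$.

By Hoeffding's lemma, the increments of $W$ are conditionally $\sigma$-sub-Gaussian.

Split the active steps into $n$ blocks of length $b$. In block $k$, neuron $2k-1$ receives the increments of an independent copy of $W$, and all other noise is zero. Then $S_{l,T}\le R\tau+a\le2R\tau$. If $D=1$, success gives $e_{1,T}\ge a-\varepsilon b\ge a/2$, and $y=a/2$ works by (17).

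Suppose that $D\ge2$. Neuron $2k$ is never noisy, so its error increments lie between $-\varepsilon$ and $2R-\varepsilon$. By (14), all later neurons copy its error until the end of block $k$. Write $\bar e_k$ for their common error at that time, with $\bar e_0=0$.

Count time $t$ from the start of block $k$. By (14), $e_{2k-1,t}\ge\bar e_{k-1}+W_t-\varepsilon t$. Hence $h_t=e_{2k,t}-\bar e_{k-1}+\varepsilon t$ satisfies

$$h_0=0,\qquad h_t\ge\max\big\{h_{t-1},\ \min(W_t,\ h_{t-1}+2R)\big\}.$$

So $h_b\ge0$ always, and $h_b\ge\min\{a,Rb\}=a$ on success. Since $\varepsilon b\le a/2$,

$$\bar e_k-\bar e_{k-1}\ge a\,\mathbf 1_{\{\text{block }k\text{ succeeds}\}}-a/2 .$$

By Markov's inequality, with probability at least $1/3$ at most $3n/8$ blocks fail. On that event $e_{D,T}=\bar e_n\ge na/8$. Take $y=na/8$ and use (17). ∎

**Theorem 3.1(b,c).** Take the chain and the number $y$ from Lemma B.1. If $y\ge2D\theta$, then (13) gives $\mathbb E\Delta_D^2\ge(1\wedge d)y^2/16$. If $y<2D\theta$, then $(1\wedge d)D^2\theta^2\ge c\min\{R^2T^2,A_*\}$, and we use (11). In both cases, for every $N\ge D$,

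$$T^2\mathcal E(N)\ge c\min\{R^2T^2,A_*\}.$$

Combining this with (11) proves (b), and combining it with (12) proves (c). ∎

### B.4 PROOF OF PROPOSITION 4.2

Let $H=\min\{\sigma\sqrt{DT},\ \sigma^2D/\varepsilon\}$, so that $H\ge\sigma D$. The hypotheses give $d\ge1$ and $D\theta\le H$. Theorem 3.1(a) and (3) then give $\mathbb E\Delta_D^2\le CH^2$.

For the lower bound, put $n=\lfloor D/2\rfloor$ and $b=\min\{\lfloor T/n\rfloor,\lfloor\sigma^2/(25\varepsilon^2)\rfloor\}\ge1$. Split the last $nb$ steps into $n$ blocks of length $b$. Let $Z_k$ and $Z_k'$ be the noise sums of neurons $2k-1$ and $2k$ over block $k$. Since $\sigma\le R$, (16) applies, and

$$e_{D,T}\ge\sum_{k\le n}\big(\max\{Z_k,Z_k'\}-\varepsilon b\big).$$

A sum $Z$ of independent fair signs satisfies $\mathbb EZ^4\le3(\mathbb EZ^2)^2$, so Hölder's inequality gives $\mathbb E|Z|\ge\sqrt{\mathbb EZ^2/3}$. Hence

$$\mathbb E\max\{Z_k,Z_k'\}=\tfrac12\mathbb E|Z_k-Z_k'|\ge\sigma\sqrt{b/6}.$$

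As $\varepsilon b\le\sigma\sqrt b/5$, we obtain $\mathbb Ee_{D,T}\ge n\sigma\sqrt b/5\ge cH$.

Next take $\lambda=\max\{2\varepsilon/\sigma^2,\ 1/(\sigma\sqrt T)\}$. Then $\mathbb Ee^{\lambda(S_{l,T}-RT)}\le\sqrt e$ and $1/\lambda\le H/\sqrt D$. Jensen's inequality gives

$$\mathbb E\max_l(S_{l,T}-RT)_+\le H\,\frac{\log(1+2D)}{\sqrt D}.$$

By (13) and (15),

$$\mathbb E\Delta_D\ge H\Big(c-\frac{\log(1+2D)}{\sqrt D}-\frac\theta\sigma\Big).$$

The right side is at least $cH/2$ when the constant $C$ in the hypotheses is large enough. Since $\mathbb E\Delta_D^2\ge(\mathbb E\Delta_D)^2$, we conclude that $E_{\rm uneven}\asymp H^2/T^2$. ∎
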